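# Spectral Truncation Can Make Dimension-Reduced Geometric Markov Chain Monte Carlo Exponentially Slow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position-specific samplers for Bayesian inverse problems, such as Lan's DR-∞-mMALA and DR-∞-mHMC, keep $r$ leading eigenpairs of the local Gauss–Newton Hessian. Existing theory bounds the resulting change in the proposal through the first discarded eigenvalue. We show that such bounds do not control mixing.

For exact eigenpairs, we consider all forward maps in a neighbourhood of a given linear problem whose eigenvalue $\lambda_r$ is bounded. The logarithm of the worst-case decorrelation time of optimally tuned DR-∞-mMALA is of order $k\lambda_r^2$, up to an additive term logarithmic in the effective dimension. Here $k$ is an explicit count of the eigenvalues crowding the cutoff. For a power-law spectrum cut at a fixed threshold, the time is $\exp(\Theta(r^{2/3}))$. The lower bound also holds for DR-∞-mHMC, and it comes from a problem on which untruncated ∞-mMALA needs $O(1)$ steps.

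For the standard randomized eigensolver, with its test matrix redrawn at each point, no special example is needed. If the local spectra obey a common power law and are cut at a fixed threshold, the acceptance rate is exponentially small in $r$ for every step size and trajectory length. Finally, two other low-rank rules, eigenvalue clipping and a frozen Nyström sketch, restore polynomial bounds for the Langevin sampler near linear problems. All constants are independent of the discretization dimension.

## 1. Introduction

Markov chain Monte Carlo (MCMC) methods formulated on function space, such as preconditioned Crank–Nicolson (pCN) and ∞-MALA [1], tolerate mesh refinement but slow down when the data are informative. Geometric methods address this by preconditioning with the Hessian of the data misfit [2, 3, 4]. At large scale only a low-rank approximation of that Hessian is affordable. Lan [5] introduced the dimension-reduced algorithms DR-∞-mMALA and DR-∞-mHMC, which recompute $r$ leading eigenpairs by randomized linear algebra at each point visited. When the whole gradient is used, their proposals are within $O(\lambda_{r+1})$ of the untruncated ones [5, Section 4]. This suggests choosing $r$ by an eigenvalue threshold. Truncation is also known to be the optimal low-rank approximation of a single Gaussian posterior covariance [6].

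One would therefore expect the rank-$r$ algorithm to perform somewhere between the rank-zero and full-rank algorithms. To our knowledge, the existing theory does not decide this. Quantitative results mostly concern pCN or a fixed preconditioner [7, 8, 9]. Known failures of position-dependent proposals arise in the tails of the target [10]. The exponentially small spectral gaps in [11] are caused by oversized steps, and the lower bounds there are polynomial after tuning. The closest observation is numerical. Petra et al. [12] found that stochastic Newton MCMC with a frozen Hessian converged at least as fast as with a recomputed one, and noted that a less variable proposal can help.

In this paper, we show that the expectation is false. A Metropolis–Hastings step compares the Gaussian proposals at two points. Truncation can make their covariances differ by a fixed factor in many directions, even when the two Hessians nearly coincide. Shrinking the step rescales both covariances and leaves the mismatch intact. The need for a metric that is stable in the Hilbert–Schmidt norm is familiar from the Dikin walk [13]. Our results measure how much of that stability truncation destroys.

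We make four contributions. First, for each linear problem we construct a small analytic perturbation on which both algorithms, with exact eigenpairs and any tuning, have a bottleneck exponential in the number of eigenvalues crowding the cutoff. Second, for DR-∞-mMALA with $\lambda_r$ bounded, we prove an upper bound whose exponent matches up to constants and a logarithmic term. Third, we show that redrawing the randomized eigensolver gives an exponentially small acceptance rate on every problem with power-law local spectra and a fixed threshold. Lastly, we prove polynomial bounds for two alternative reductions on weakly nonlinear problems.

Section 2 reviews the algorithms. Sections 3 and 4 treat exact and randomized eigenpairs. Section 5 gives the stable reductions and compares all methods. Section 6 discusses the limitations. Proofs are in the appendices.

## 2. Review of Background

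### 2.1 Bayesian Inverse Problems

We work with a discretization of arbitrary dimension $N$, in whitened coordinates. The prior is $\mathcal N(0,\mathcal I)$. A $C^1$ map $G:\mathbb R^N\to\mathbb R^m$ denotes the forward map minus the data, scaled by the noise. The posterior $\mu$ has density
$$\pi(v)\propto\exp\{-|v|^2/2-\Phi(v)\},\qquad \Phi=|G|^2/2 .$$
The prior-preconditioned Gauss–Newton Hessian is $H(v)=\nabla G(v)^*\nabla G(v)$, with eigenvalues $\lambda_1(v)\ge\lambda_2(v)\ge\cdots$.

Matrix inequalities refer to the Loewner order, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. Positive constants $c,C$ may change from line to line and never depend on $N$.

### 2.2 Dimension-Reduced Algorithms

Let $\hat H(v)=V_r\Lambda_rV_r^*$ consist of $r$ leading eigenpairs of $H(v)$, with ties broken measurably. Given switches $\gamma_r,\gamma_\perp\in\{0,1\}$, put
$$\hat K=(\mathcal I+\hat H)^{-1},\qquad \hat g(v)=\hat K\big\{\hat Hv-[\gamma_rV_rV_r^*+\gamma_\perp(\mathcal I-V_rV_r^*)]\nabla\Phi(v)\big\}.$$
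For a step size $h>0$, let $\rho=(4-h)/(4+h)$, $\rho_1=1-\rho$ and $\rho_2=\sqrt{1-\rho^2}$. DR-∞-mMALA proposes from $\mathcal N(\rho v+\rho_1\hat g(v),\rho_2^2\hat K(v))$. For $\gamma_r=\gamma_\perp=1$ this is
$$v'\sim\mathcal N\big(v-\rho_1\hat K(v)\{v+\nabla\Phi(v)\},\ \rho_2^2\hat K(v)\big).\tag{1}$$
The choices $\hat H=0$ and $\hat H=H$ in (1) give ∞-MALA and ∞-mMALA.

DR-∞-mHMC draws a velocity from $\mathcal N(0,\hat K(v))$ and takes $I$ leapfrog steps of size $\varepsilon$. Each step is a kick by $\varepsilon\hat g/2$, a rotation of position and velocity through the angle $\varepsilon$, and a second such kick.

Both algorithms have a common form. Draw $w\sim\mathcal N(b(v),a\hat K(v))$ and apply a volume-preserving map $(v',w')=\Psi(v,w)$. Accept $v'$ with probability $1\wedge F(v',w')/F(v,w)$, where
$$F(v,w)=\pi(v)\,\mathcal N\big(w;b(v),a\hat K(v)\big).\tag{2}$$

- For DR-∞-mMALA, $b=\rho v+\rho_1\hat g$, $a=\rho_2^2$, and $\Psi$ exchanges its arguments.
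- For DR-∞-mHMC, $b=\varepsilon\hat g/2$ and $a=1$. The map $\Psi$ consists of $I$ rotations separated by kicks $w\mapsto w+\varepsilon\hat g(v)$, followed by $w\mapsto-w$. The two outer half-kicks are absorbed into $F$.

### 2.3 Measures of Efficiency

Run the chain in stationarity, made lazy by holding with probability $1/2$. Its *decorrelation time* is
$$T=\min\big\{n:\ |\mathbb P(v_0\in S,v_n\in S')-\mu(S)\mu(S')|\le\tfrac18\ \text{ for all measurable }S,S'\big\}.$$
Let $Q(S)$ be the stationary probability that one step of the original chain goes from $S$ to its complement. It is at most the stationary acceptance rate $\bar a$. If $\mu(S)=1/2$, a union bound and the test function $1_S$ give
$$T\ge\frac1{8Q(S)},\qquad \text{spectral gap}\le4Q(S).\tag{3}$$

Write $\varphi(x)=x+x^{-1}-2$. If the covariances of two Gaussian densities $f,f'$ have generalized eigenvalues $x_i$, then
$$\int\sqrt{ff'}\le\prod_i\{1+\varphi(x_i)/4\}^{-1/4},\tag{4}$$
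with equality when the means agree. In particular, if $n$ of the $x_i$ lie outside $((1+x)^{-1},1+x)$, the integral is at most $(1+x^2)^{-cn}$ with $c$ absolute.

We also use $\mathcal J(A,B)=\operatorname{tr}(A^{-1}B+B^{-1}A-2\mathcal I)$ for positive definite matrices. If $A$ and $B$ have orthonormal eigenpairs $(a_i,u_i)$ and $(b_j,e_j)$, expanding the traces gives
$$\mathcal J(A,B)=\sum_{i,j}p_{ij}\,\varphi(a_i/b_j),\qquad p_{ij}=\langle u_i,e_j\rangle^2.\tag{5}$$
As in the argument of Hoffman and Wielandt [14], we exploit the fact that $(p_{ij})$ is doubly stochastic.

## 3. Truncation with Exact Eigenpairs

Fix a linear problem $G_0(v)=\Lambda^{1/2}v-y$, where $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_N>0)$ and $N>2r$. Write $\Phi_0$ for its potential and $\pi_0=\mathcal N(v_*,(\mathcal I+\Lambda)^{-1})$ for its posterior.

**Assumption 3.1.** For some $\eta\in(0,1/2]$, the function $\Phi-\Phi_0$ has oscillation at most $1$, and for all $v$
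$$|\nabla\Phi(v)-\nabla\Phi_0(v)|\le1,\qquad \|\Lambda^{-1/2}H(v)\Lambda^{-1/2}-\mathcal I\|_{\rm HS}\le\eta .$$

Let $\mathfrak G(\eta)$ be the class of such maps $G$, with any number $m$ of observations. Define the *crowding number*
$$k=\max\Big\{1\le l\le r:\ 2\sqrt l\,\log\frac{\lambda_{r-l+1}}{\lambda_{r+l}}\le\eta\Big\},\tag{6}$$
with $k=0$ if the set is empty. The following theorem gives the lower bound.

**Theorem 3.2.** *Suppose $k\ge1$. There are a real analytic $G\in\mathfrak G(\eta)$, whose posterior is exactly $\pi_0$, and a half-space $S$ with $\mu(S)=1/2$ such that the following hold, with absolute constants.*

*(i) DR-∞-mMALA and DR-∞-mHMC with $r$ exact eigenpairs satisfy*
$$Q(S)\le(1+\lambda_r^2)^{-ck}$$
*for all values of $h,\varepsilon,I,\gamma_r,\gamma_\perp$.*

*(ii) The untruncated ∞-mMALA with $h=4$ has $T\le C$.*

*Proof.* See Appendix A for (i) and Appendix C for (ii).

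The next theorem shows that nothing in the class is substantially worse. Let $T^*(G)$ be the infimum over $h$ of the decorrelation time of proposal (1) with $r$ exact eigenpairs. Let $d=2+\sum_j\min(\lambda_j,1)$ denote the effective dimension.

**Theorem 3.3.** *If $\lambda_r\le L$, then*
$$\tfrac18\exp(c\,k\lambda_r^2)\ \le\ \sup_{G\in\mathfrak G(\eta)}T^*(G)\ \le\ d^{\,C}\exp(C\,k\lambda_r^2),$$
*where $c$ and $C$ depend only on $L$.*

*Proof.* See Appendix C.

**Remark 3.4.** For $\lambda_j\propto j^{-\beta}$, (6) gives $k\sim(\eta r/4\beta)^{2/3}$ as $r\to\infty$. For $\lambda_j\propto e^{-\beta j}$, the crowding number stays bounded, and truncation costs at most a polynomial in $d$. If $\lambda_{r-l+1}=\lambda_{r+l}$, then $k\ge l$ for every $\eta>0$, so an arbitrarily weak nonlinearity creates the bottleneck.

**Remark 3.5.** The construction uses observations that change $H$ without changing the posterior. This makes the calculation exact for all tunings, but the mechanism does not depend on it.

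Suppose $y=0$ and one eigenvalue of $\Lambda$ occupies exactly the indices $r-l+1,\dots,r+l$. Multiply the first $l$ of these components of $G_0$ by $1+\delta\tanh v_N$, and the other $l$ by $1-\delta\tanh v_N$. This models an uncertain gain. By first-order perturbation theory, the retained eigenspace converges, for $v_N\ne0$ and $\delta\to0$, to the one in Appendix A with $l$ in place of $k$. Scheffé's lemma and the same calculation then give $\limsup_{\delta\to0}Q(S)\le(1+\lambda_r^2)^{-cl}$ for DR-∞-mMALA at each fixed $h$.

## 4. Truncation with Randomized Eigenpairs

The standard randomized eigensolver [15] draws an $N\times(r+p)$ standard Gaussian matrix $\Omega$. It forms the orthogonal projector $P$ onto the range of $H(v)^\nu\Omega$ and returns the $r$ leading eigenpairs of $PH(v)P$. Call the resulting matrix $\hat H_\Omega(v)$. The basic method has $\nu=1$, and [5] suggests $p=5$.

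We consider the implementation in which each visited point receives an independent $\Omega$. The matrix at the current state may be stored or redrawn. Treating the test matrices as auxiliary variables shows that $\mu$ remains invariant. Assumption 3.1 is not needed in this section.

**Assumption 4.1.** We have $4\le r\le N/5$ and $0\le p\le r$. There are $\lambda,R>0$ such that, for all $v$,
$$\lambda_{5r}(v)\ge\lambda,\qquad \lambda_j(v)\le R\lambda r/j\quad(j>r/2).$$

Suppose $\lambda_j(v)\asymp\sigma^{-2}j^{-\beta}$ uniformly in $v$, where $\sigma$ is the noise level and $\beta\ge1$. Then these eigenvalue conditions hold with $\lambda\asymp\sigma^{-2}r^{-\beta}$ and with $R$ independent of $r$ and $\sigma$.

**Theorem 4.2.** *Under Assumption 4.1, DR-∞-mMALA and DR-∞-mHMC with independent test matrices satisfy*
$$\bar a\le4(1+\lambda^2)^{-cr}$$
*for all values of $h,\varepsilon,I,\gamma_r,\gamma_\perp$. Conversely, if $G$ is affine and $\nu=1$, then DR-∞-mMALA satisfies*
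$$\liminf_{h\to0}\bar a\ge c\exp(-Cr\lambda^2).$$
*The constants depend only on $R$ and $\nu$.*

*Proof.* See Appendix D.

**Remark 4.3.** Under the power law above, a fixed eigenvalue threshold selects $r\asymp\sigma^{-2/\beta}$. Within the range of Assumption 4.1, an acceptance rate bounded away from zero requires $r\gtrsim\sigma^{-4/(2\beta-1)}$, a strictly larger order.

The description in [5] does not specify whether $\Omega$ is redrawn. Theorem 4.2 does not apply when the two ends of a move share their test matrix.

## 5. Stable Dimension Reduction

We now consider two other choices of $\hat H$ in (1). *Clipping* at a fixed level $t\ge0$ is
$$\hat H(v)=\frac{(H(v)-t\mathcal I)_+}{1+t}.\tag{7}$$
It uses only the eigenpairs above $t$. The *frozen Nyström* rule draws one standard Gaussian $\Omega\in\mathbb R^{N\times2r}$ before the run and sets
$$\hat H(v)=\theta^{-1}H(v)\Omega\,(\Omega^*H(v)\Omega)^{-1}\Omega^*H(v),\qquad \theta=1+\lambda_{r+1}+\frac1r\sum_{j>r}\lambda_j .\tag{8}$$
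It needs $2r$ Hessian actions per point.

Neither construction is new as a preconditioner. Flattening the spectrum at the cutoff appears in [16] for a fixed HMC metric, and in [17], together with the Nyström approximation, for linear systems. Sharing randomness between the two ends of a move is the idea of the correlated pseudo-marginal method [18]. What we add is a mixing guarantee when the Hessian varies with position.

**Theorem 5.1.** *Consider proposal (1) for $G\in\mathfrak G(\eta)$, with a suitable step size that does not depend on $G$.*

*(i) For every $t\ge0$, clipping gives*
$$T\le C\Big(1+\sum_j\min(\lambda_j,1+t)\Big)^{1+4\eta}.$$

*(ii) There is an absolute constant $C_0$ with the following property. If $r\ge2$ and $\eta\le1/C_0$, then with probability at least $0.9$ over $\Omega$, rule (8) gives $T\le C(r\theta)^{1+C_0\eta}$ for all $G\in\mathfrak G(\eta)$.*

*The constants $C$ depend only on $\eta$.*

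*Proof.* See Appendix E.

**Remark 5.2.** With $K=(\mathcal I+H)^{-1}$, clipping satisfies
$$\|\hat K-K\|\le\frac t{1+t},\qquad \|\hat K^{1/2}-K^{1/2}\|\le1-(1+t)^{-1/2}.$$
These are exactly the coefficients in Lan's proposal bound, with $t$ in place of $\lambda_{r+1}$. Two rules can thus obey the same proposal bound while only one of them has a polynomial decorrelation time.

**Corollary 5.3.** *Fix $\lambda>0$, $\beta>1$ and $\eta\in(0,1/2]$. Let $\lambda_j=\lambda(r/j)^\beta$ and $N\ge5r$. As $r\to\infty$, the worst case over $\mathfrak G(\eta)$ of the optimally tuned proposal (1) is as follows.*

| Choice of $\hat H$ | Rank | Decorrelation time |
|---|---|---|
| None (∞-MALA) | $0$ | $O(r^{\beta(1+4\eta)})$ |
| Full (∞-mMALA) | $N$ | $O(r^{1+4\eta})$ |
| Exact truncation | $r$ | $\exp(\Theta(r^{2/3}))$ |
| Redrawn randomized truncation, $p\le r$, fixed $\nu$ | $r$ | at least $c\,e^{cr}$, for every $G$ |
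| Clipping at $t=(1+\eta)\lambda$ | $\le r$ | $O(r^{1+4\eta})$ |
| Frozen Nyström, if $\eta\le1/C_0$ | $2r$ | $O(r^{1+C_0\eta})$, with probability $\ge0.9$ |

*Proof.* On $\mathfrak G(\eta)$ we have $|\lambda_j(v)/\lambda_j-1|\le\eta$. Also $d\asymp r$, $\operatorname{tr}\Lambda\asymp r^\beta$, $\theta\asymp1$ and $k\asymp r^{2/3}$. Apply Theorems 3.3, 4.2 and 5.1. The first two rows are the cases $t=2\lambda_1$ and $t=0$ of clipping. ∎

## 6. Conclusion and Discussion

The proposal bounds for position-specific dimension reduction cannot be upgraded to a comparison of mixing times, even with a loss polynomial in the rank. Near a linear problem, the worst-case cost of exact truncation is governed by $k\lambda_r^2$. With a redrawn randomized solver and a power-law spectrum, an exponential loss occurs even for linear problems. For the Langevin sampler near linear problems, both losses can be avoided at a comparable rank.

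The results have several limitations.

- The lower bounds matter when $k\lambda_r^2$ or $r\lambda^2$ is large. With a threshold such as $0.01$ this requires a very large rank. We report no experiments and do not dispute those in [5].
- The lower bounds do not concern DILI [3] or the adaptive algorithms of [5], whose subspace is fixed after burn-in.
- Theorem 3.2 is a worst-case construction in which many eigenvalues cross simultaneously.
- The upper bounds on $T$ cover only the Langevin proposal under Assumption 3.1, and we do not claim that their polynomial exponents are optimal.

Extending Theorem 5.1 to Hamiltonian proposals and to strongly nonlinear problems remains open. A possible starting point is inequality (12) below, which holds for arbitrary Hessians.

# Appendix: Proofs

## Appendix A. Proof of Theorem 3.2(i)

**The forward map.** Put $x=(v-v_*)_N$, $S=\{x>0\}$ and $\lambda_*=\lambda_{r-k+1}$. Let
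$$J_+=\{r-k+1,\dots,r\},\qquad J_-=\{r+1,\dots,r+k\}.$$
For a small $\delta>0$, define positive analytic functions $\alpha_j$ by
$$\alpha_j(x)^2=\begin{cases}4\delta,& j\le r-k,\\ \lambda_*-\lambda_j+\delta(2\pm k^{-1}\tanh x),& j\in J_\pm,\end{cases}$$
and set
$$G(v)=\Big(G_0(v),\ \big(\alpha_j(x)\cos v_j,\ \alpha_j(x)\sin v_j\big)_{j\le r+k}\Big).$$
The sum $\sum_j\alpha_j^2$ is constant. Hence $\Phi-\Phi_0$ is constant, $\pi=\pi_0$ and $\mu(S)=1/2$.

The derivatives of each added pair with respect to $v_j$ and $x$ are orthogonal. Since $N>r+k$, it follows that
$$H(v)=\Lambda+\sum_{j\le r+k}\alpha_j(x)^2e_je_j^*+\Big(\sum_j\alpha_j'(x)^2\Big)e_Ne_N^*,\qquad \sum_j\alpha_j'(x)^2\le\frac{\delta}{2k}.$$
Let $\tau=\log(\lambda_*/\lambda_{r+k})$, so that $\tau\le\eta/(2\sqrt k)\le1/4$. There is a diagonal matrix $\bar E$, independent of $v$, with
$$0\le\Lambda^{-1/2}H(v)\Lambda^{-1/2}-\mathcal I\le\bar E,\qquad \|\bar E\|_{\rm HS}\le\sqrt{2k}\,(e^\tau-1)+O(\delta)\le0.81\eta+O(\delta).\tag{9}$$
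Fix $\delta$ so small that $\|\bar E\|_{\rm HS}\le\eta$. Then $G\in\mathfrak G(\eta)$.

The diagonal entries of $H(v)$ are at least $\lambda_*+4\delta$ for $j\le r-k$. They equal $\lambda_*+\delta(2\pm k^{-1}\tanh x)$ on $J_\pm$, and are at most $\lambda_*+\delta/2$ elsewhere. So the retained indices are $\{1,\dots,r-k\}\cup J_+$ when $x>0$, and $\{1,\dots,r-k\}\cup J_-$ when $x<0$. The index $N$ is never retained.

**Factorization.** Write $z=(v,w)$ and $z_j=(v_j,w_j)$. We ignore the null set of trajectories that visit $x=0$. All matrices in the definition of $\hat g$ are diagonal and depend only on $x$. Thus $\hat g_N$ is an affine function of $v_N$ alone. For $j<N$, $\hat g_j$ is an affine function of $v_j$ with coefficients depending on $x$. Therefore (2) factorizes as
$$F(z)=f_N(z_N)\prod_{j<N}f_j^x(z_j),$$
where $f_j^x$ is a Gaussian density on $\mathbb R^2$ with covariance determinant $a\hat K_{jj}(x)/(1+\lambda_j)$.

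For the same reason, $\Psi$ acts on $z_N$ by an area-preserving affine map $\Psi_N$, and $z_N$ determines the whole trajectory of $x$. Given $z_N$, the map $\Psi$ acts on each other $z_j$ by an area-preserving affine map $\Psi_j$.

**The bottleneck.** Let $x'$ be the final value of $x$. Bounding a minimum by a geometric mean,
$$Q(S)\le\int_{\{x>0>x'\}}\sqrt{f_N(z_N)f_N(\Psi_Nz_N)}\ \prod_{j<N}\Big(\int\sqrt{f_j^x\cdot(f_j^{x'}\circ\Psi_j)}\Big)\,dz_N .$$
Every inner integral is at most $1$.

For $j\in J_+\cup J_-$, one of $\hat K_{jj}(x)$ and $\hat K_{jj}(x')$ equals $1$, and the other is at most $(1+\lambda_r)^{-1}$. Composition with $\Psi_j$ preserves covariance determinants. So the two Gaussians have determinants differing by a factor of at least $1+\lambda_r$. One of their two generalized eigenvalues must then lie outside $((1+\lambda_r)^{-1/2},(1+\lambda_r)^{1/2})$.

By (4), each of these $2k$ inner integrals is at most $(1+\lambda_r^2)^{-c}$. The remaining integral over $z_N$ is at most $1$ by Cauchy–Schwarz. ∎

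## Appendix B. A General Upper Bound

The first lemma is a simple case of comparison through weak Poincaré inequalities [19].

**Lemma B.1.** *Let $e^{-1}\le\pi/\pi_0\le e$. Let $q_0$ be a $\pi_0$-reversible transition density with spectral gap at least $g_0\in(0,1]$. For a proposal density $q$ and $s>0$, put*
$$M=\iint\Big(\frac{q_0(v,v')}{q(v,v')}\Big)^s\pi_0(v)q_0(v,v')\,dv\,dv'.$$
*Then the Metropolis–Hastings chain with target $\pi$ and proposal $q$ has $T\le C_s\,g_0^{-1-1/s}M^{1/s}$.*

*Proof.* The Dirichlet form of the chain is
$$\mathcal E(f)=\tfrac12\iint(f(v)-f(v'))^2\min\{\pi(v)q(v,v'),\pi(v')q(v',v)\}\,dv\,dv'.$$
Where $q_0/q\le\tau$ in both directions, the minimum is at least $\pi_0q_0/(e\tau)$. By symmetry and Markov's inequality, the remaining pairs have $\pi_0q_0$-measure at most $2M\tau^{-s}$. Hence, for $0\le f\le1$,
$$\operatorname{Var}_\pi f\le e\operatorname{Var}_{\pi_0}f\le\frac{e^2\tau}{g_0}\mathcal E(f)+\frac{eM}{g_0\tau^s}.$$
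Choose $\tau$ so that the last term equals $1/32$.

One step of the lazy Markov operator preserves $0\le f\le1$ and reduces the variance by at least $\mathcal E(f)/2$. This reduction is at least $g_0/(64e^2\tau)$ as long as the variance exceeds $1/16$. Starting from $f=1_{S'}$, the variance is thus at most $1/16$ after $\lceil16e^2\tau/g_0\rceil$ steps. The covariance with any $1_S$ is then at most $1/8$ in absolute value. ∎

**Lemma B.2.** *Let $f_0=\mathcal N(0,\mathcal I)$ and $f=\mathcal N(\zeta,(\mathcal I+\Delta)^{-1})$, where the spectrum of $\mathcal I+\Delta$ lies in $[L^{-1},1+1/(2s)]$. Then*
$$\int(f_0/f)^sf_0\le\exp\big\{C_{L,s}\|\Delta\|_{\rm HS}^2+(1+s)(s+\tfrac12)|\zeta|^2\big\}.$$

*Proof.* Diagonalize $\Delta$, with eigenvalues $\delta_i$. The logarithm of the integral is
$$\sum_i\Big\{-\frac s2\log(1+\delta_i)-\frac12\log(1-s\delta_i)+\frac{s(1+s)(1+\delta_i)}{2(1-s\delta_i)}\,\zeta_i^2\Big\}.$$
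The terms linear in $\delta_i$ in the two logarithms cancel, and $s\delta_i\le1/2$. ∎

**Proposition B.3.** *Let $G\in\mathfrak G(\eta)$, and let $\hat H(v)$ be any measurable choice in (1). Given fixed symmetric matrices $\hat H_0$ and $B$, put*
$$K_0=(\mathcal I+\hat H_0)^{-1},\qquad \Delta_0(v)=K_0^{1/2}(\hat H(v)-\hat H_0)K_0^{1/2},\qquad n=1+\operatorname{tr}(K_0\Lambda).$$
*Suppose that, for all $v$:*

*(a) $0\le\hat H(v)\le B$, $\ 0\le\hat H_0\le B/2\le\Lambda$, and $B\le L(\mathcal I+\hat H_0)$;*

*(b) the spectrum of $\mathcal I+\Delta_0(v)$ lies in $[L^{-1},1+1/(2s)]$, and $\|\Delta_0(v)\|_{\rm HS}^2\le D$.*

*Then the step size with $\rho_1=c/n$ gives $T\le Cn^{1+1/s}e^{CD}$, where $c$ and $C$ depend only on $L$ and $s$.*

*Proof.* Put $A=\mathcal I+\Lambda$, $\bar v=v-v_*$ and $W=K_0^{1/2}AK_0^{1/2}$. By (a), $W\ge\mathcal I$ and $\operatorname{tr}(W-\mathcal I)\le n-1$. Take $c\le1/2$ and define
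$$q_0(v,\cdot)=\mathcal N\big(v-\rho_1K_0A\bar v,\ 2\rho_1K_0-\rho_1^2K_0AK_0\big).$$
In the coordinates $A^{1/2}\bar v$, this is an autoregression preserving $\mathcal N(0,\mathcal I)$. Its matrix $\mathcal I-\rho_1A^{1/2}K_0A^{1/2}$ is symmetric, with spectrum in $[1/2,1-\rho_1]$. So $q_0$ is a product of Ornstein–Uhlenbeck kernels. It is $\pi_0$-reversible and has gap at least $\rho_1$.

Since $\rho_2^2=\rho_1(2-\rho_1)$, the covariance of $q_0$ equals $XX^*$, where
$$X=\rho_2K_0^{1/2}(\mathcal I-Z)^{1/2},\qquad Z=\frac{\rho_1}{2-\rho_1}(W-\mathcal I)\ge0,\qquad\operatorname{tr}Z\le\tfrac12 .$$
Standardize $q_0(v,\cdot)$ using its mean and $X$. Because $v+\nabla\Phi_0(v)=A\bar v$, proposal (1) becomes $\mathcal N(\zeta,(\mathcal I+\Delta)^{-1})$ with
$$\mathcal I+\Delta=(\mathcal I-Z)^{1/2}(\mathcal I+\Delta_0)(\mathcal I-Z)^{1/2},$$
$$\zeta=\frac{\rho_1}{\rho_2}(\mathcal I-Z)^{-1/2}(\mathcal I+\Delta_0)^{-1}K_0^{1/2}\big\{(\hat H-\hat H_0)K_0A\bar v-\nabla(\Phi-\Phi_0)\big\}.$$
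The spectrum of $\mathcal I+\Delta$ lies in $[(2L)^{-1},1+1/(2s)]$, and $\|\Delta\|_{\rm HS}\le\sqrt D+1/2$.

By (a), $\hat H-\hat H_0=B^{1/2}UB^{1/2}$ for some $U=U(v)$ with $\|U\|\le1$, and $\|K_0^{1/2}B^{1/2}\|^2\le L$. Hence
$$|\zeta|^2\le C\rho_1\big(1+|B^{1/2}K_0A\bar v|^2\big).$$
Under $\pi_0$, the vector $B^{1/2}K_0A\bar v$ is a centred Gaussian with mean square
$$\operatorname{tr}(K_0^{1/2}BK_0^{1/2}W)\le\operatorname{tr}(K_0B)+L\operatorname{tr}(W-\mathcal I)\le(2+L)n .$$
A centred Gaussian vector $Y$ with $\mathbb E|Y|^2\le1/4$ satisfies $\mathbb Ee^{|Y|^2}\le2$. For small $c$, Lemma B.2 therefore gives $M\le Ce^{CD}$. Lemma B.1 completes the proof. ∎

## Appendix C. Proofs of Theorems 3.2(ii) and 3.3

**Theorem 3.2(ii).** Apply Lemma B.1 with $q_0(v,\cdot)=\pi_0$, $g_0=1$ and $s=1/2$. Use the coordinates $\xi=A^{1/2}\bar v$. At $h=4$ the untruncated proposal is $\mathcal N(\zeta,(\mathcal I+\Delta)^{-1})$, where
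$$\Delta=A^{-1/2}(H-\Lambda)A^{-1/2},\qquad \zeta=\Delta(\mathcal I+\Delta)^{-1}\xi .$$
By (9), $\Delta$ is diagonal and $0\le\Delta\le\bar E$. Hence $|\zeta|\le|\bar E\xi|$. Since $\|\bar E\|_{\rm HS}^2\le1/4$, Lemma B.2 gives
$$M\le C\,\mathbb E\exp(\tfrac32|\bar E\xi|^2)=C\prod_j(1-3\bar E_{jj}^2)^{-1/2}\le2C .\qquad∎$$

**Theorem 3.3.** The lower bound follows from Theorem 3.2(i) and (3), and is trivial if $k=0$.

For the upper bound, apply Proposition B.3 with $\hat H_0=\operatorname{diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$ and $B=2\Lambda$. Fix $v$ and write $(\lambda_i',u_i)$ for the eigenpairs of $H=H(v)$. We have $\Lambda/2\le H\le3\Lambda/2$, so
$$\frac{\mathcal I+\Lambda}{2+3L}\le\frac{\mathcal I+H}{1+\lambda'_{r+1}}\le\mathcal I+\hat H\le\mathcal I+2\Lambda,\qquad \frac{\mathcal I+\Lambda}{1+L}\le\mathcal I+\hat H_0\le\mathcal I+\Lambda .$$
Thus (a) and the spectral condition in (b) hold with constants depending only on $L$, and $n\le Cd$. Moreover
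$$\|\Delta_0\|_{\rm HS}^2\le C\operatorname{tr}\{\Delta_0^2(\mathcal I+\Delta_0)^{-1}\}=C\,\mathcal J(\mathcal I+\hat H,\mathcal I+\hat H_0).$$
It remains to bound the last quantity by $C(1+k\lambda_r^2)$.

*Step 1: the untruncated matrices.* Put $E=\Lambda^{-1/2}H\Lambda^{-1/2}-\mathcal I$ and $p_{ij}=\langle u_i,e_j\rangle^2$. Adding $1$ to two positive numbers brings their ratio closer to $1$. So (5) gives
$$\mathcal J(\mathcal I+H,\mathcal I+\Lambda)\le\mathcal J(H,\Lambda)=\operatorname{tr}\{E^2(\mathcal I+E)^{-1}\}\le2\eta^2 .\tag{10}$$

*Step 2: the mass crossing the cutoff.* Define
$$\kappa=\sum_{i\le r<j}p_{ij}=\sum_{j\le r<i}p_{ij}.$$
The two sums agree by double stochasticity. We claim that $\kappa\le64(k+1)$.

Let $l=\lfloor\kappa/2\rfloor\le r$. We may assume $l\ge1$. Put $\tau=\log(\lambda_{r-l+1}/\lambda_{r+l})$. There are two cases.

- If $\lambda_r'\ge\sqrt{\lambda_{r-l+1}\lambda_{r+l}}$, consider the pairs with $i\le r$ and $j\ge r+l$. They satisfy $\lambda_i'/\lambda_j\ge e^{\tau/2}$.
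- Otherwise, consider the pairs with $i>r$ and $j\le r-l+1$. They satisfy $\lambda_j/\lambda_i'\ge e^{\tau/2}$.

In either case only $l-1$ columns have been removed from a sum defining $\kappa$, so these pairs carry mass at least $l$. Since $\varphi(x)\ge\log^2x$, (5) and (10) give $l\tau^2/4\le2\eta^2$.

The logarithm in (6) is nondecreasing in its index. Therefore $\lfloor l/32\rfloor$, if positive, satisfies the condition in (6). This gives $l\le32k+31$ and proves the claim.

*Step 3: the truncated matrices.* Expand $\mathcal J(\mathcal I+\hat H,\mathcal I+\hat H_0)$ by (5), and write $\varphi_{ij}=\varphi((1+\lambda_i')/(1+\lambda_j))$. Pairs with $i,j\le r$ contribute $p_{ij}\varphi_{ij}$. Pairs with $i,j>r$ contribute nothing.

For a mixed pair, let $x$ be the retained eigenvalue and $x'\le3\lambda_r/2$ the discarded one. Its contribution is $p_{ij}$ times
$$\varphi(1+x)=\frac{x^2}{1+x}\le\frac{2(x-x')^2}{1+x}+2x'^2=2(1+x')\varphi_{ij}+2x'^2 .$$
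Summing and using Steps 1 and 2,
$$\mathcal J(\mathcal I+\hat H,\mathcal I+\hat H_0)\le C\eta^2+9\kappa\lambda_r^2\le C(1+k\lambda_r^2).$$
Proposition B.3 now gives the upper bound. Constant factors are absorbed into $d^{\,C}$ because $d\ge2$. ∎

## Appendix D. Proof of Theorem 4.2

Put $\ell=r+p$. We use three estimates from [15] for an $N\times\ell$ standard Gaussian matrix $\Omega$ with $\ell\ge4$, a fixed matrix $X$, and $u\in(0,1]$.

- **(H1)** If $X$ has $2\ell$ singular values at least $s_0$, then $|X\Omega\xi|\ge\frac14u\sqrt\ell\,s_0|\xi|$ for all $\xi$, except with probability at most $u^\ell$. This is Proposition 10.4 there, applied to a $2\ell\times\ell$ Gaussian block.
- **(H2)** $\|X\Omega\|\le\|X\|_{\rm HS}+(\sqrt\ell+t)\|X\|$, except with probability at most $e^{-t^2/2}$ (Propositions 10.1 and 10.3).
- **(H3)** For $\nu=1$ and $2\le i\le\ell-2$, we have $\mathbb E\|(\mathcal I-P)H\|_{\rm HS}\le\{(1+\frac i{\ell-i-1})\sum_{j>i}\lambda_j(v)^2\}^{1/2}$ (Theorem 10.5).

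*Step 1: reduction to a single point.* Write $F_\Omega$ for (2) computed with $\Omega$, and put $f=\mathbb E_\Omega\sqrt{F_\Omega}$. Let $\Omega$ and $\Omega'$ be the test matrices at the two ends of a move. The map $\Psi$ involves only the intermediate test matrices, so it is independent of both. By Cauchy–Schwarz and volume preservation,
$$\bar a=\mathbb E\int\min\{F_\Omega,F_{\Omega'}\circ\Psi\}\le\mathbb E\int f\cdot(f\circ\Psi)\le\int f^2 .$$
Expanding the square and applying (4) gives
$$\bar a\le\int\mathbb E\,\mathcal A(v)\,\mu(dv),\qquad \mathcal A(v)=\int\sqrt{\mathcal N(w;0,\hat K_\Omega(v))\,\mathcal N(w;0,\hat K_{\Omega'}(v))}\,dw .\tag{11}$$
The right side compares two independent runs of the solver at the same point. It involves no tuning parameter.

*Step 2: two runs disagree in $r/2$ directions.* Fix $v$ and condition on $\Omega'$. Let $P'$ project onto the range of $\hat H_{\Omega'}$. Let $\Pi_1$ and $\Pi_2$ project onto the eigenvectors of $H$ with indices $j\le5r$ and $j>r/2$, respectively. Put $Y=H^\nu\Omega$.

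Both $\Pi_1H^\nu$ and $(\mathcal I-P')H^\nu$ have at least $4r\ge2\ell$ singular values of size at least $\lambda^\nu$. For the second matrix, this holds because it is a rank-$r$ perturbation of $H^\nu$. Also, Assumption 4.1 gives $\|\Pi_2H^\nu\|\le C\lambda^\nu$ and $\|\Pi_2H^\nu\|_{\rm HS}\le C\sqrt r\,\lambda^\nu$.

Apply (H1) twice and (H2) with $t=\sqrt{2\ell}/u$. Outside an event of probability at most $3u^\ell$, the matrix $Y$ has rank $\ell$ and
$$\min\{|\Pi_1\psi|,\ |(\mathcal I-P')\psi|\}\ge cu^2|\Pi_2\psi|\qquad\text{for all }\psi\in\operatorname{range}Y .$$
Since $|\psi|^2\le|\Pi_1\psi|^2+|\Pi_2\psi|^2$, every such $\psi$ satisfies
$$\langle\psi,H\psi\rangle\ge\lambda|\Pi_1\psi|^2\ge cu^4\lambda|\psi|^2 .$$
Hence $\hat H_\Omega\ge cu^4\lambda P_V$, where $P_V$ projects onto the $r$-dimensional range $V\subset\operatorname{range}Y$ of $\hat H_\Omega$.

The space $V\cap\operatorname{range}\Pi_2$ has dimension at least $r/2$. For a nonzero $\psi$ in it, put $w=(\mathcal I-P')\psi$. Then $|w|\ge cu^2|\psi|$, and
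$$|P_Vw|\ge\frac{\langle w,\psi\rangle}{|\psi|}=\frac{|w|^2}{|\psi|}\ge cu^2|w| .$$
The vectors $w$ form a space of dimension at least $r/2$. On this space $\hat H_{\Omega'}w=0$, while $\langle w,\hat H_\Omega w\rangle\ge cu^8\lambda|w|^2$. By the min–max principle, at least $r/2$ generalized eigenvalues of $(\mathcal I+\hat H_\Omega,\mathcal I+\hat H_{\Omega'})$ are at least $1+cu^8\lambda$.

Choose $u=(1+\lambda)^{-1/16}$. By (4),
$$\mathbb E\,\mathcal A(v)\le\Big(1+\frac{c\lambda^2}{1+\lambda}\Big)^{-cr}+3(1+\lambda)^{-r/16}\le4(1+\lambda^2)^{-c'r}.$$
Together with (11), this proves the upper bound on $\bar a$.

*Step 3: the converse.* For affine $G$, the matrix $\hat K_\Omega$ does not depend on $v$. Substitute $v'=v+\rho_2w$ in the acceptance integral. The drift in these coordinates is $O(\sqrt h)$, and $\pi(v')\to\pi(v)$. Fatou's lemma and the inequality $\int\min(f,f')\ge\frac12(\int\sqrt{ff'})^2$ give
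$$\liminf_{h\to0}\bar a\ge\tfrac12\mathbb E\,\mathcal A^2 .$$
By the equality case of (4),
$$\mathcal A\ge\exp\{-\mathcal J(\mathcal I+\hat H_\Omega,\mathcal I+\hat H_{\Omega'})/16\}\ge\exp\{-\|\hat H_\Omega-\hat H_{\Omega'}\|_{\rm HS}^2/16\}.$$
Finally, $\|H-\hat H_\Omega\|_{\rm HS}\le2\|(\mathcal I-P)H\|_{\rm HS}+\sqrt p\,\lambda_{r+1}(v)$. By (H3) with $i=\lfloor r/2\rfloor$ and Markov's inequality, this is at most $C\sqrt r\,\lambda$ with probability at least $1/2$. Applying this to both $\Omega$ and $\Omega'$ finishes the proof. ∎

## Appendix E. Proof of Theorem 5.1

**Clipping.** Here $\mathcal I+\hat H=f(H)$, with $f(x)=\max(1+x,1+t)/(1+t)$. The ratio $f(x)/f(x')$ always lies between $1$ and $(1+x)/(1+x')$. By (5), all positive semidefinite $H,H'$ therefore satisfy
$$\mathcal J(f(H),f(H'))\le\mathcal J(\mathcal I+H,\mathcal I+H').\tag{12}$$

Take $\hat H_0=f(\Lambda)-\mathcal I$ and $B=2\Lambda/(1+t)$. Condition (a) of Proposition B.3 holds with $L=2$.

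By (10) and (12), the eigenvalues $\delta_i$ of $\Delta_0$ satisfy $\sum_i\delta_i^2/(1+\delta_i)\le2\eta^2\le1/2$. This forces $\delta_i\in[-1/2,1]$, and then $\|\Delta_0\|_{\rm HS}\le2\eta$. So (b) holds with $s=1/(4\eta)$ and $D=1$. Lastly,
$$n=1+\sum_j\frac{\lambda_j}{f(\lambda_j)}\le1+\sum_j\min(\lambda_j,1+t),$$
which proves (i).

**Frozen Nyström sketch.** Let $\hat H_0$ be (8) evaluated at $H=\Lambda$. Proposition 2.2 of [17], with sketch size $2r$ and oversampling parameter $r$, states that
$$\mathbb E\|\Lambda-\theta\hat H_0\|\le\Big(1+\frac{2r}{r-1}\Big)\lambda_{r+1}+\frac{4e^2r}{r^2-1}\sum_{j>r}\lambda_j .$$
For $r\ge2$ the right side is at most $40\theta$. With probability at least $0.9$ we thus have $\|\Lambda-\theta\hat H_0\|\le400\theta$. This event does not involve $G$. A Nyström approximation lies between $0$ and the matrix it approximates. So on this event (a) holds with $B=2\Lambda/\theta$ and $L=800$.

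Write $H=\Lambda^{1/2}(\mathcal I+E)\Lambda^{1/2}$. Split $E$ into blocks along the range of $\Lambda^{1/2}\Omega$ and its orthogonal complement. Direct multiplication gives
$$\hat H-\hat H_0=\theta^{-1}\Lambda^{1/2}\begin{pmatrix}E_{11}&E_{12}\\E_{21}&E_{21}(\mathcal I+E_{11})^{-1}E_{12}\end{pmatrix}\Lambda^{1/2}.$$
The block matrix has Hilbert–Schmidt norm at most $\eta+2\eta^2\le2\eta$. Since $\theta^{-1}\|K_0^{1/2}\Lambda^{1/2}\|^2\le L/2$, we obtain $\|\Delta_0\|_{\rm HS}\le L\eta$.

Put $C_0=2L$. For $\eta\le1/C_0$, condition (b) holds with $s=1/(C_0\eta)$ and $D=1$. The $j$-th diagonal entry of $\Lambda^{1/2}K_0\Lambda^{1/2}$ is at most $\min(L\theta/2,\lambda_j)$, so $n\le Cr\theta$. Proposition B.3 gives (ii). ∎
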